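\documentclass[11pt,leqno]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Regularity thresholds for the stability of a transmission beam\\ with a local Kelvin--Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a clamped Euler--Bernoulli beam whose density $\rho$ and stiffness $q$ are measurable and lie between two positive constants. The Kelvin--Voigt coefficient satisfies the same bounds on one proper subinterval and vanishes elsewhere. For every such beam we bound the resolvent at high frequency $\lambda$ by $C|\lambda|^{-1/4}\exp(C\Omega(|\lambda|^{-1/2}))$, where $\Omega$ measures the roughness of the undamped part. If $\Omega(h)=o(\log(1/h))$, the semigroup is exponentially stable and of every Gevrey class larger than $4$. This covers all coefficients of bounded variation, whatever the number and direction of their jumps. It also covers beams for which $\rho/q$ has bounded variation and $\rho q$ is only H\"older continuous of order $1/2$. Examples show that $o(\log)$ cannot be replaced by $O(\log)$, and that the critical H\"older exponents are $1$ for $\rho/q$ and $1/2$ for $\rho q$. The power $|\lambda|^{-1/4}$ cannot be improved for any beam in the class.
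\end{abstract}

\section{Introduction}

In a Kelvin--Voigt material the stress has one part proportional to the strain and another proportional to the strain rate. The second part dissipates energy, so an insert of such a material damps the vibrations of an elastic structure, provided that they reach it. In a heterogeneous structure waves are partly reflected at each change of material or cross-section, and many weak reflections can combine to keep them away from the insert.

We consider the transversal displacement $w$ of a clamped beam of length $L$ with one viscoelastic segment $(\alpha,\beta)$, where $0\le\alpha<\beta<L$:
\begin{equation}\label{beam}
\left\{\begin{array}{ll}
\rho\,\ddot w+(qw''+D_b\dot w'')''=0&\text{in }(0,L)\times(0,+\infty),\\
w(0,t)=w'(0,t)=w(L,t)=w'(L,t)=0&\text{for }t>0,\\
w(x,0)=w^0(x),\quad \dot w(x,0)=w^1(x)&\text{on }(0,L).
\end{array}\right.
\end{equation}
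Here $D_b=b\chi_{(\alpha,\beta)}$. Throughout the paper $\rho,q,b$ are measurable and, for some $\Lambda\ge\e$,
\begin{equation}\label{bounds}
\Lambda^{-1}\le\rho,\,q,\,b\le\Lambda .
\end{equation}
The transmission conditions are the continuity of $w$, $w'$, the bending moment $M=qw''+D_b\dot w''$, and $M'$. They are contained in the weak form of \eqref{beam}, so the interfaces need not be listed, and there may be infinitely many. The energy satisfies
\[
E(t)=\frac12\int_0^L\big(\rho|\dot w|^2+q|w''|^2\big)\ud x,\qquad
\dot E(t)=-\int_\alpha^\beta b\,|\dot w''|^2\ud x .
\]

Liu and Liu \cite{LL} proved that a beam with homogeneous elastic parts and local Kelvin--Voigt damping is exponentially stable, and that its semigroup is not analytic. Hassine \cite[Theorem 2.1]{H} allowed one transmission point $l$ in the elastic part. He obtained exponential stability when $\rho=1$, $q$ is constant on each of $(0,\alpha)$, $(\beta,l)$, $(l,L)$, the functions $q,b$ are continuous on $[\alpha,\beta]$, and $q(l^+)\ge q(l^-)$. Ordering conditions at the junctions also occur in the boundary stabilization of connected beams \cite{CDKP,Au}. Smoothing properties of locally damped beams were found later \cite{GML,SM,CD}. The strongest result known to us for \eqref{beam} is due to Mu\~noz Rivera, Naso and Sozzo \cite{MNS}. For coefficients that are constant on the elastic part and on the viscoelastic part, they obtain resolvent decay of order $|\lambda|^{-1/4}$, and hence every Gevrey class larger than $4$. They also allow two point dampers, which we do not consider.

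For strings the effect of rough coefficients is well understood. Observability holds for coefficients in an integral Zygmund class (Fanelli and Zuazua \cite{FZ}). It can fail for coefficients that are H\"older continuous of every order less than $1$ (Castro and Zuazua \cite{CZ}). Our question is the corresponding one for \eqref{beam}: how rough can $\rho$ and $q$ be before exponential stability is lost?

The answer treats the ratio $\rho/q$ and the product $\rho q$ differently. On the elastic part $I=(0,\alpha)\cup(\beta,L)$ put
\[
\phi=\tfrac12\log(\rho/q),\qquad \psi=\tfrac12\log(\rho q),
\]
extend both functions by zero to $\R$, and define
\begin{equation}\label{Omega}
\Omega(h)=\frac1h\sup_{0<t\le h}\int_\R\Big(|\phi(x+t)-2\phi(x)+\phi(x-t)|+|\psi(x+t)-\psi(x)|^2\Big)\ud x .
\end{equation}
Under \eqref{bounds} alone, Theorem \ref{main} bounds the resolvent at high frequencies by
\[
C|\lambda|^{-1/4}\exp\big(C\,\Omega(|\lambda|^{-1/2})\big).
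\]
Exponential stability and Gevrey regularity follow when $\Omega(h)=o(\log(1/h))$. This removes the ordering condition of \cite{H}, and it extends the conclusions of \cite{H,MNS} for \eqref{beam} to all coefficients of bounded variation and beyond. Since the increments of $\psi$ are squared in \eqref{Omega}, half a derivative of $\rho q$ is enough. For instance, in a rectangular beam of one elastic material and constant depth, both $\rho$ and $q$ are proportional to the width. The width may then be any positive $C^{0,1/2}$ function, which is far below the H\"older threshold for strings.

Both factors in the bound are optimal. The power $1/4$ cannot be increased for any beam satisfying \eqref{bounds} (Theorem \ref{lower}). The exponential factor is attained, up to the constant $C$, for every rate of growth of $\Omega$ satisfying natural monotonicity conditions (Theorem \ref{sharp}). The second statement concerns classes of coefficients: we do not claim that $\Omega(h)=o(\log(1/h))$ is necessary for an individual beam. The longitudinal motion, also studied in \cite{H}, is not treated here.

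We work in the frequency domain. In place of multipliers and explicit solutions we use the positivity property of fourth order equations found by Leighton and Nehari \cite{LN}, which separates evanescent from oscillating solutions without any regularity. The oscillating solutions are estimated by smoothing the coefficients at the scale of a wavelength, as in Colombini, De Giorgi and Spagnolo \cite{CDS}, with the corrected energy of Tarama \cite{Ta} that is also used in \cite{FZ}. The main new step is to show that $\psi$ acts on these solutions only at second order. For a single jump this effect can be seen in the classical reflection coefficient for bending waves \cite{CHP}. Our counterexamples follow the scheme of \cite{CZ}, with new explicit cells for the beam.

Section \ref{sec2} contains the functional setting and the stability theorem. Section \ref{sec3} proves its optimality.

\section{Transversal motion}\label{sec2}

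Let $V=H^2_0(0,L)$ and $\cH=V\times L^2(0,L)$, with
\[
\|(w,v)\|_\cH^2=\int_0^L\big(q|w''|^2+\rho|v|^2\big)\ud x .
\]
Problem \eqref{beam} reads $\dot U=\cA U$, where
\[
\mathcal D(\cA)=\{(w,v)\in V\times V:\ M:=qw''+D_bv''\in H^2(0,L)\},\qquad \cA(w,v)=(v,-M''/\rho).
\]

\begin{pro}\label{wp}
The operator $\cA$ generates a contraction semigroup on $\cH$, and its resolvent set contains $i\R$. The number
\[
R(\lambda)=\|(i\lambda-\cA)^{-1}\|_{\mathcal L(\cH)}
\]
is even in $\lambda\in\R$. For fixed $\lambda$ and $b$, it depends continuously on $(\rho,q)$, subject to \eqref{bounds}, in the $L^\infty$ norm.
\end{pro}

\begin{proof}
Integration by parts gives
\begin{equation}\label{diss}
\re\langle\cA U,U\rangle_\cH=-\int_\alpha^\beta b|v''|^2\ud x,\qquad U=(w,v)\in\mathcal D(\cA).
\end{equation}
The equation $(z-\cA)(w,v)=(f,g)$ is equivalent to $v=zw-f$ and
\begin{equation}\label{weak}
\int_0^L\big((q+zD_b)w''\bar y''+z^2\rho w\bar y\big)\ud x=\int_0^L\big(D_bf''\bar y''+\rho(g+zf)\bar y\big)\ud x\quad\text{for all }y\in V.
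\end{equation}
For $\re z\ge0$ the left side is a compact perturbation of a coercive form. It therefore defines an invertible operator as soon as its kernel is trivial. This is clear for $z=0$ and $z=1$, and the Lumer--Phillips theorem gives the semigroup.

Let $z=i\lambda\neq0$ and $f=g=0$. By \eqref{diss}, $w''=M=0$ on $(\alpha,\beta)$, so $\lambda^2\rho w=M''=0$ there. The vector $(w,w',M,M')$ solves a linear first order system with bounded coefficients on $(0,L)$, and hence vanishes identically.

Evenness follows by complex conjugation. Continuity holds because both sides of \eqref{weak} and the norm of $\cH$ depend continuously on $(\rho,q)$.
\end{proof}

We use three criteria for a contraction semigroup on a Hilbert space whose generator has no spectrum on $i\R$.
\begin{itemize}
\item It is exponentially stable if and only if $R$ is bounded \cite{Pr,Hu}.
\item For $a>0$, $R(\lambda)=O(|\lambda|^a)$ as $|\lambda|\to\infty$ if and only if $\|\e^{t\cA}\cA^{-1}\|=O(t^{-1/a})$ as $t\to\infty$ \cite{BT}. We call the semigroup polynomially stable if this holds for some $a$.
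\item If $R(\lambda)=O(|\lambda|^{-a})$ with $0<a<1$, it is of Gevrey class $\gamma$ for $t>0$, for every $\gamma>1/a$ \cite[Chapter 5]{Tay}. This means that $t\mapsto\e^{t\cA}$ is smooth for $t>0$ and that, for each compact subset of $(0,\infty)$ and each $\theta>0$, its derivatives satisfy a bound $\|\partial_t^n\e^{t\cA}\|\le C\theta^n(n!)^\gamma$ on that subset.
\end{itemize}
Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\Lambda,\alpha,\beta,L$.

\begin{thm}\label{main}
Assume \eqref{bounds}. There are $C$ and $\lambda_0$, depending only on $\Lambda,\alpha,\beta,L$, such that
\begin{equation}\label{res}
R(\lambda)\le C|\lambda|^{-1/4}\exp\big(C\,\Omega(|\lambda|^{-1/2})\big),\qquad|\lambda|\ge\lambda_0 .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] if $\Omega$ is bounded, then $R(\lambda)=O(|\lambda|^{-1/4})$;
\item[(b)] if $\Omega(h)=o(\log(1/h))$ as $h\to0$, then $\e^{t\cA}$ is exponentially stable, and it is of Gevrey class $\gamma$ for $t>0$ for every $\gamma>4$;
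\item[(c)] if $\Omega(h)=O(\log(1/h))$ as $h\to0$, then $\e^{t\cA}$ is polynomially stable.
\end{enumerate}
\end{thm}

\begin{rem}\label{ex}
The points within distance $t$ of $\partial I$ contribute $O(t)$ to the integral in \eqref{Omega}. Hence $\Omega$ is bounded if, on each component of $I$, the function $\phi$ has bounded variation and $\psi$ is a sum of bounded functions from $BV$, $C^{0,1/2}$ and $H^{1/2}$. One may add to $\phi$ any bounded function whose second differences are $O(t)$ in $L^1$. An example is $\rho=1$ with the nowhere differentiable stiffness $q=\exp(\sum_{n\ge1}2^{-n}\cos 2^nx)$. No regularity is required on $(\alpha,\beta)$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Assertions (a)--(c) follow from \eqref{res}, Proposition \ref{wp} and the three criteria. In case (b), \eqref{res} gives $R(\lambda)=O(|\lambda|^{-a})$ for every $a<1/4$.

To prove \eqref{res}, let $\lambda\ge1$ and set
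\[
\mu=\lambda^{1/4},\qquad k=\lambda^{1/2},\qquad h=1/k .
\]
Let $U=(w,v)$ and $F=(f,g)$ satisfy $(i\lambda-\cA)U=F$, that is,
\begin{equation}\label{eq}
i\lambda w-v=f,\qquad i\lambda\rho v+M''=\rho g .
\end{equation}
Put
\[
\delta=\big(\|U\|_\cH\|F\|_\cH\big)^{1/2}+\mu^{-2}\|F\|_\cH .
\]
We need four lemmas. The first extends estimates of \cite[Lemmas 3.4 and 3.5]{MNS} to measurable coefficients.

\begin{lem}\label{visc}
We have $\|w''\|_{L^2(\alpha,\beta)}+\|v\|_{L^2(\alpha,\beta)}\le C\mu^{-2}\delta$, and
\[
\mu^{3/2}|v|+\mu^{1/2}|v'|+\mu^{-3/2}|M'|\le C\delta\qquad\text{on }[\alpha,\beta].
\]
\end{lem}

\begin{proof}
All norms are taken on $(\alpha,\beta)$. By \eqref{diss}, $\|v''\|_2\le C\delta$. The first equation in \eqref{eq} gives $\|w''\|_2\le C\mu^{-2}\delta$, so $\|M\|_2\le C\delta$. With $X=\mu^2\|v\|_2$, the second gives $\|M''\|_2\le C\mu^2(X+\delta)$.

Sobolev's inequality, rescaled to subintervals of length $(\beta-\alpha)/\nu$, yields
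\begin{equation}\label{sob}
\nu^{-1/2}\|y\|_\infty+\nu^{-3/2}\|y'\|_\infty\le C\big(\|y\|_2+\nu^{-2}\|y''\|_2\big),\qquad y\in H^2,\ \nu\ge1 .
\end{equation}
We apply it to $v$ with $\nu=\mu$, and to $M$ with $\nu=K\mu$, where $K\ge1$. With $C$ independent of $K$, we get
\begin{equation}\label{tr}
\begin{split}
\mu^{3/2}\|v\|_\infty+\mu^{1/2}\|v'\|_\infty&\le C(X+\delta),\\
\mu^{-1/2}\|M\|_\infty+\mu^{-3/2}\|M'\|_\infty&\le C\big(K^{3/2}\delta+K^{-1/2}X\big).
\end{split}
\end{equation}
Multiplying the second equation in \eqref{eq} by $\bar v$ gives
\[
i\mu^4\int_\alpha^\beta\rho|v|^2\ud x=\int_\alpha^\beta(\rho g\bar v-M\bar v'')\ud x-\big[M'\bar v-M\bar v'\big]_\alpha^\beta .
\]
Hence $X^2\le C(K^{3/2}\delta+K^{-1/2}X)(X+\delta)$. Fixing $K$ large, we obtain $X\le C\delta$, and \eqref{tr} completes the proof.
\end{proof}

We turn to the elastic interval $(\beta,L)$. Let $s=k(x-\beta)\in[0,S]$, where $S=k(L-\beta)$, and take $\lambda$ so large that $S\ge3$. By \eqref{eq}, the vector
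\[
Y=(-iv,\,-i\partial_xv/k,\,M,\,\partial_xM/k)
\]
satisfies $Y_1(S)=Y_2(S)=0$ and
\begin{equation}\label{sys}
Y_j'=c_jY_{j+1}+G_j\quad(j \bmod 4),\qquad (c_1,c_2,c_3,c_4)=(1,1/q,1,\rho).
\end{equation}
From here to the end of Lemma \ref{obs}, a prime denotes $\mathrm d/\mathrm ds$. The source term is $G=\lambda^{-1}(0,i\partial_x^2f,0,\rho g)$, so
\begin{equation}\label{G}
\|G\|_{L^1(0,S)}\le C\mu^{-2}\|F\|_\cH .
\end{equation}
We use the $\ell^1$ norm on $\mathbb C^4$ and the Euclidean norm on $\mathbb C^2$. A solution of \eqref{sys} with $G=0$ is called \emph{free}. Differentiation shows that the antisymmetric bilinear form
\[
W(X,\tilde X)=X_1\tilde X_4-X_2\tilde X_3+X_3\tilde X_2-X_4\tilde X_1
\]
is constant on every pair of free solutions. Let $Y^\pm$ be the free solutions with
\[
Y^+(0)=(1,1,1,1),\qquad Y^-(S)=(0,0,1,-1).
\]
The next lemma is a quantitative form of the positivity property in \cite{LN}.

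\begin{lem}\label{pos}
For $0\le t\le s\le S$ and $1\le j\le4$,
\begin{align*}
Y_j^+(s)&\ge c|Y^+(s)|,& |Y^+(t)|&\le\e^{-(s-t)/\Lambda}|Y^+(s)|,\\
(-1)^{j-1}Y_j^-(s)&\ge0,& |Y^-(s)|&\le\e^{-(s-t)/\Lambda}|Y^-(t)| .
\end{align*}
Moreover $|Y_2^-(0)|\ge c|Y^-(0)|$, and $W(Y^-,Y^+)\ge c|Y^-(s)||Y^+(s)|$.
\end{lem}

\begin{proof}
Let $X$ be a free solution with nonnegative initial components. Since $c_j>0$, Picard iteration shows that its components remain nonnegative, and hence are nondecreasing. Summing the equations gives $\Lambda^{-1}|X|\le|X|'\le\Lambda|X|$. For $s\ge1$ we also have
\[
X_j(s)\ge X_j(s-1)+\Lambda^{-1}X_{j+1}(s-1).
\]
Using this three times, we get
\[
X_j(s)\ge\Lambda^{-3}|X(s-3)|\ge\Lambda^{-3}\e^{-3\Lambda}|X(s)|,\qquad s\ge3 .
\]
This proves the claims on $Y^+$, because $Y_j^+\ge1$ and $|Y^+|\le4\e^{3\Lambda}$ on $[0,3]$. The functions $(-1)^{j-1}Y_j^-(S-s)$ solve a system of the same form, with coefficients $c_j(S-s)$ and initial value $(0,0,1,1)$. This proves the claims on $Y^-$. Finally, $W(Y^-,Y^+)=\sum_j|Y_j^-|\,Y^+_{5-j}$.
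\end{proof}

The free solutions that are $W$-orthogonal to $Y^\pm$ are the oscillating ones. Their estimate is the only place where $\Omega$ enters.

\begin{lem}\label{osc}
If $X$ is a free solution with $W(X,Y^+)=W(X,Y^-)=0$, then
\[
|X(s)|\le C\e^{C\Omega(h)}|X(t)|\qquad\text{for all }s,t\in[0,S].
\]
\end{lem}

\begin{proof}
\emph{Step 1: smoothing.} Regard $\phi,\psi$ as functions of $s\in\R$. Put $\Delta_t^2\phi=\phi(\cdot+t)-2\phi+\phi(\cdot-t)$ and $\Delta_t\psi=\psi(\cdot-t)-\psi$. By \eqref{Omega},
\[
\int_\R\big(|\Delta_t^2\phi|+|\Delta_t\psi|^2\big)\ud s\le\Omega(h),\qquad|t|\le1 .
\]
Fix an even $\zeta\in C_c^\infty(-1,1)$ with $\zeta\ge0$ and $\int\zeta=1$. Let $\phi_*=\zeta*\phi$ and $\psi_*=\zeta*\psi$. Then
\begin{align*}
\phi_*-\phi&=\tfrac12\int\zeta(t)\Delta_t^2\phi\ud t,&\phi_*''&=\tfrac12\int\zeta''(t)\Delta_t^2\phi\ud t,\\
\psi_*-\psi&=\int\zeta(t)\Delta_t\psi\ud t,&\psi_*'&=\int\zeta'(t)\Delta_t\psi\ud t,
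\end{align*}
and $\int_\R|\phi_*'|^2=-\int_\R\phi_*\phi_*''\le C\int_\R|\phi_*''|$. Therefore the functions
\[
\eta=|\psi-\psi_*|+|\psi_*'|,\qquad \xi=|\phi-\phi_*|+|\phi_*''|+|\phi_*'|^2+\eta^2
\]
satisfy
\begin{equation}\label{xi}
\xi+\eta\le C,\qquad\int_0^S(\xi+\eta)^2\ud s\le C\int_0^S\xi\ud s\le C\,\Omega(h).
\end{equation}

\emph{Step 2: an energy inequality for all free solutions.} Let $z=\e^{\psi_*/2}$. To any free solution $X$ we attach the two vectors
\[
P=z(X_1,X_2)+z^{-1}(X_3,X_4),\qquad N=z(X_1,X_2)-z^{-1}(X_3,X_4).
\]
Then $|P|+|N|$ is comparable to $|X|$, and
\begin{equation}\label{Wdet}
2W(X,\tilde X)=\det(P,\tilde P)-\det(N,\tilde N).
\end{equation}
Write $d=\psi-\psi_*$. Since $\rho=\e^{\phi+\psi}$ and $1/q=\e^{\phi-\psi}$ on $(0,S)$, we have
\[
N_1'=N_2+\tfrac12\psi_*'P_1,\qquad
N_2'=-\e^\phi(\cosh d)N_1-\e^\phi(\sinh d)P_1+\tfrac12\psi_*'P_2 .
\]
Let $r=\e^{-\phi_*/4}$. Because $\cosh d=1+O(d^2)$, these equations take the form
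\[
N_1'=N_2+E_1,\qquad N_2'=-r^{-4}N_1+E_2,\qquad|E_1|+|E_2|\le C\big(\xi|N|+\eta|P|\big).
\]
Set $Z=(N_1/r,\ rN_2-r'N_1)$. The functions $r,1/r,r'$ are bounded, so $|Z|$ is comparable to $|N|$. We compute
\[
Z_1'=r^{-2}Z_2+E_1/r,\qquad Z_2'=-r^{-2}Z_1-r''N_1+rE_2-r'E_1 .
\]
The terms containing $r^{-2}$ cancel in the derivative of $|Z|^2$, and $|r''|\le C\xi$. Hence
\begin{equation}\label{energy}
\big|\,|Z|'\big|\le C\big(\xi|N|+\eta|P|\big)\qquad\text{a.e. on }(0,S).
\end{equation}

\emph{Step 3: the evanescent solutions.} Let $P^\pm,N^\pm$ be attached to $Y^\pm$, and put
\[
\kappa=\frac{|N^+|}{|Y^+|}+\frac{|N^-|}{|Y^-|}\le C .
\]
Integrate \eqref{energy} over $(0,s)$ for $Y^+$ and over $(s,S)$ for $Y^-$. The exponential bounds of Lemma \ref{pos} give
\[
\kappa(s)\le C\Big(\e^{-s/\Lambda}+\e^{-(S-s)/\Lambda}+\int_0^S\e^{-|s-t|/\Lambda}(\xi+\eta)(t)\ud t\Big).
\]
By Young's convolution inequality and \eqref{xi},
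\begin{equation}\label{kappa}
\int_0^S\kappa^2\ud s\le C\big(1+\Omega(h)\big).
\end{equation}

\emph{Step 4: the oscillating solutions.} By Lemma \ref{pos}, both components of $P^+$ are at least $c|Y^+|$. Also $P_1^-\ge0\ge P_2^-$ and $P_1^--P_2^-\ge c|Y^-|$. Thus $\det(P^-,P^+)\ge c|Y^-||Y^+|$.

Now let $X$ be as in the statement. By \eqref{Wdet}, $\det(P,P^\pm)=\det(N,N^\pm)$, and Cramer's rule gives
\[
P=\frac{\det(N,N^+)P^--\det(N,N^-)P^+}{\det(P^-,P^+)} .
\]
It follows that $|P|\le C\kappa|N|$. In particular $|Z|$ is comparable to $|X|$, and \eqref{energy} becomes
\[
\big|\,|Z|'\big|\le C(\xi+\eta\kappa)|Z|\le C(\xi+\kappa^2)|Z| .
\]
The lemma follows from Gronwall's inequality, \eqref{xi} and \eqref{kappa}.
\end{proof}

The bound for $M(\beta)$ in \eqref{tr} is too weak for \eqref{res}. We recover this trace from the other three, as was done with explicit solutions in \cite{LL,H}.

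\begin{lem}\label{obs}
Every solution of \eqref{sys} with $Y_1(S)=Y_2(S)=0$ satisfies
\[
\sup_{[0,S]}|Y|\le C\e^{C\Omega(h)}B_0,\qquad B_0=|Y_1(0)|+|Y_2(0)|+|Y_4(0)|+\|G\|_{L^1(0,S)} .
\]
\end{lem}

\begin{proof}
The function $W(Y^-,Y)$ vanishes at $S$, and its derivative is $W(Y^-,G)$. Since $|Y^-|$ is decreasing,
\begin{equation}\label{WY}
|W(Y^-,Y)(s)|\le|Y^-(s)|\,\|G\|_{L^1}.
\end{equation}
At $s=0$ the coefficient of $Y_3(0)$ in $W(Y^-,Y)$ is $-Y_2^-(0)$. Lemma \ref{pos} therefore gives $|Y(0)|\le CB_0$.

For each $s$ define projections of $\mathbb C^4$ by
\[
\Pi_+X=\frac{W(Y^-,X)}{W(Y^-,Y^+)}Y^+,\qquad\Pi_-X=\frac{W(X,Y^+)}{W(Y^-,Y^+)}Y^-,\qquad\Pi_0=\mathrm{Id}-\Pi_+-\Pi_- .
\]
They are uniformly bounded by Lemma \ref{pos}, they map free solutions to free solutions, and $W(\Pi_0X,Y^\pm)=0$. By \eqref{WY}, $|\Pi_+Y|\le CB_0$.

Let $\mathcal T(s,t)$ be the propagator of the free system, and let $\Pi=\Pi_0+\Pi_-$. Lemmas \ref{pos} and \ref{osc} give $\|\mathcal T(s,t)\Pi(t)\|\le C\e^{C\Omega(h)}$ for $t\le s$. We conclude with Duhamel's formula
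\[
\Pi(s)Y(s)=\mathcal T(s,0)\Pi(0)Y(0)+\int_0^s\mathcal T(s,t)\Pi(t)G(t)\ud t .\qedhere
\]
\end{proof}

We can now prove \eqref{res}. Since $v,M\in H^2(0,L)$, their traces and those of their first derivatives agree on the two sides of $\beta$. As $k=\mu^2$, Lemma \ref{visc} and \eqref{G} give
\[
B_0\le C\big(\mu^{-1/2}\delta+\mu^{-2}\|F\|_\cH\big).
\]
Lemma \ref{obs} then bounds $v=iY_1$ and $w''=Y_3/q$ on $(\beta,L)$. If $\alpha>0$, the same argument applies on $(0,\alpha)$ after reflection, with $s=k(\alpha-x)$, once $k\alpha\ge3$. Adding the estimate of Lemma \ref{visc} on $(\alpha,\beta)$, we obtain
\[
\|U\|_\cH\le C\e^{C\Omega(h)}\Big(\mu^{-1/2}\|U\|_\cH^{1/2}\|F\|_\cH^{1/2}+\mu^{-2}\|F\|_\cH\Big).
\]
Young's inequality gives $\|U\|_\cH\le C\e^{C\Omega(h)}\mu^{-1}\|F\|_\cH$ with a larger $C$. This is \eqref{res}, since $R$ is even.
\end{proof}

\section{Optimality}\label{sec3}

We first show that no choice of coefficients improves the power of $\lambda$ in \eqref{res}.

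\begin{thm}\label{lower}
For all coefficients satisfying \eqref{bounds}, $\displaystyle\limsup_{\lambda\to+\infty}\lambda^{1/4}R(\lambda)>0$.
\end{thm}

Both theorems of this section rest on the following lemma.

\begin{lem}\label{test}
Let $k\ge1$. Let $u\in H_0^2(\beta,L)$ be real, with $\int_\beta^L\rho u^2\ud x=1$ and $m:=qu''/k^2\in H^2(\beta,L)$. Put
\[
B_1=|m(\beta)|+|m'(\beta)|/k,\qquad B_2=\|m''-k^2\rho u\|_{L^2(\beta,L)} .
\]
Then
\begin{equation}\label{testineq}
1\le CB_1\big(k^{1/4}R(k^2)^{1/2}+k^{-3/4}\big)+CB_2R(k^2).
\end{equation}
\end{lem}

\begin{proof}
Extend $u$ by zero, and solve \eqref{eq} with $\lambda=k^2$ and $F=(0,u)$. Then $\|U\|_\cH\le R(k^2)$ and $\delta\le R(k^2)^{1/2}+k^{-1}$. On $(\beta,L)$ we have $M=qv''/(ik^2)$. Multiply the second equation in \eqref{eq} by $u$ and integrate by parts:
\[
1=i\int_\beta^L(k^2\rho uv-mv'')\ud x
=i\Big(m(\beta)v'(\beta)-m'(\beta)v(\beta)-\int_\beta^L(m''-k^2\rho u)v\ud x\Big).
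\]
By Lemma \ref{visc}, $|v'(\beta)|+k|v(\beta)|\le Ck^{1/4}\delta$, which gives \eqref{testineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $u_n$ be real eigenfunctions, orthonormal in $L^2(\rho\ud x)$, of the clamped problem
\begin{equation}\label{eig}
(qu'')''=k^4\rho u,\qquad u\in H_0^2(\beta,L),
\end{equation}
with eigenvalues $k_1^4\le k_2^4\le\cdots$. Comparison with constant coefficients by the min--max principle gives $cn\le k_n\le Cn$. The functions $m_n=qu_n''/k_n^2$ are orthonormal in $L^2(q^{-1}\ud x)$, and $m_n''=k_n^2\rho u_n$.

Let $y=\sum_{n=N}^{2N}a_nm_n$ with $\sum|a_n|^2=1$. Then $\|y\|_2\le C$ and $\|y''\|_2\le CN^2$. Inequality \eqref{sob} on $(\beta,L)$, with $\nu=N$, gives $|y(\beta)|+|y'(\beta)|/N\le CN^{1/2}$. Taking the supremum over $(a_n)$ in each term, we obtain
\[
\sum_{n=N}^{2N}\big(|m_n(\beta)|^2+N^{-2}|m_n'(\beta)|^2\big)\le CN .
\]
So for some $n\in[N,2N]$ the function $u_n$ has $B_1\le C$ and $B_2=0$. For large $N$, \eqref{testineq} gives $R(k_n^2)\ge ck_n^{-1/2}$.
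\end{proof}

Next we show that the exponential factor in \eqref{res} is needed. We write $q=\e^\sigma$ and consider three classes of beams:
\[
\text{(I) }\rho=1/q,\qquad\text{(II) }\rho=1,\qquad\text{(III) }\rho=q .
\]
Class (I) has $\psi=0$, class (II) has the constant density of \cite{H}, and class (III) has $\phi=0$. We put $p=1$ in classes (I) and (II), and $p=2$ in class (III).

\begin{thm}\label{sharp}
Fix $\alpha,\beta,L,b$ and one of the three classes. Let $\omega:(0,1]\to[1,\infty)$ be nonincreasing, with $h\omega(h)$ nondecreasing. Assume that $\omega(h)\to\infty$ and $h\omega(h)\to0$ as $h\to0$. Then there are a continuous function $\sigma$, with $|\sigma|\le1$ and $\sigma=0$ outside $(\beta,L)$, and a sequence $\lambda_j\to+\infty$, such that
\begin{equation}\label{both}
\Omega(h)\le C\omega(h)\quad(0<h\le1),\qquad R(\lambda_j)\ge\lambda_j^{-1/4}\exp\big(\omega(\lambda_j^{-1/2})\big).
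\end{equation}
If $\omega(h)=O(h^{-a})$ for every $a>0$, then also $\sigma\in C^{0,\nu}([0,L])$ for every $0<\nu<1/p$.
\end{thm}

\begin{proof}
We begin with a cell that reduces the amplitude of a sine wave and leaves no evanescent wave on either side.

\begin{lem}\label{cell}
There are absolute constants $\eps_0,c_0,C_0>0$ with the following property. For $0<\eps\le\eps_0$ there is a real $\sigma^\eps\in C_c^\infty(\frac\pi6,\frac\pi3)$, with $\|\sigma^\eps\|_{C^1}\le C_0\eps$, such that the equation $(qy'')''=\rho y$ of the chosen class, with $q=\e^{\sigma^\eps}$, has a smooth real solution on $\R$ satisfying
\[
y(s)=\sin s\quad(s\le\tfrac\pi6),\qquad y(s)=A_\eps\sin(s+\theta_\eps)\quad(s\ge\tfrac\pi3),\qquad0<A_\eps\le\e^{-c_0\eps^p}.
\]
If $p=1$, then $\theta_\eps=0$. If $p=2$, then $\theta_\eps$ is continuous in $\eps$ and $c_0\eps^2\le\theta_\eps\le C_0\eps^2\le\pi$.
\end{lem}

\begin{proof}
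Suppose first that $p=1$. Fix a smooth $\varphi$ equal to $0$ near $(-\infty,\frac\pi6]$ and to $1$ near $[\frac\pi3,\infty)$, and let $y_0=(1-\eps\varphi)\sin s$.

In class (I), take $y=y_0$, and $q=-y_0/y_0''$ on $[\frac\pi6,\frac\pi3]$. Then $(qy'')''=-y''=y/q$. In class (II), take $y=-y_0''$, and $q=y_0/y_0''''$ on $[\frac\pi6,\frac\pi3]$. Then $(qy'')''=-y_0''=y$. In both cases we set $q=1$ elsewhere. Since $\sin s\ge\frac12$ on $[\frac\pi6,\frac\pi3]$, we have $q=1+O(\eps)$ in $C^1$. Also $A_\eps=1-\eps$.

In class (III), fix a real nonzero $\varphi\in C_c^\infty(\frac\pi6,\frac\pi3)$ and put
\[
a(s,\Theta)=\eps\big(\varphi''(s)+2\varphi'(s)\cot\Theta\big),\qquad Q(s,\Theta)=\eps^2\varphi'(s)^2+\sqrt{1+a^2}-1 .
\]
On $[\frac\pi6,\frac\pi3]$ solve
\[
\Theta'=1+Q\sin^2\Theta,\qquad r'=-rQ\sin\Theta\cos\Theta,\qquad\Theta(\tfrac\pi6)=\tfrac\pi6,\quad r(\tfrac\pi6)=1 .
\]
As long as $\Theta\in[\frac\pi6,\frac{5\pi}{12}]$, we have $\eps^2\varphi'^2\le Q\le C\eps^2$. For small $\eps$ the solution therefore exists on the whole interval, and $\Theta$ stays in this range.

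The function $y_0=r\sin\Theta$ satisfies $y_0'=r\cos\Theta$ and $y_0''=-(1+Q)y_0$. Hence $y_\pm=y_0\e^{\pm\eps\varphi}$ satisfy
\[
y_\pm''=\big(\pm a-\sqrt{1+a^2}\big)y_\pm=-\e^{\mp\arsinh a}\,y_\pm,\qquad a=a(s,\Theta(s)).
\]
Take $\sigma^\eps=\arsinh a-2\eps\varphi$, which has compact support and is $O(\eps)$ in $C^1$. With $q=\e^{\sigma^\eps}$ we find $qy_+''=-y_-$ and $-y_-''=qy_+$. Thus $y=y_+$ solves $(qy'')''=qy$. Near the two endpoints $\varphi=Q=0$, so $y$ extends to $\R$ in the required form, with
\[
\theta_\eps=\int_{\pi/6}^{\pi/3}Q\sin^2\Theta\ud s,\qquad-\log A_\eps=\int_{\pi/6}^{\pi/3}Q\sin\Theta\cos\Theta\ud s .
\]
Both integrals are continuous in $\eps$ and comparable to $\eps^2$.
\end{proof}

Two rows of these cells, facing each other, trap a wave between them.

\begin{lem}\label{step}
Let $0<6\ell<L-\beta$. Let $\tau\in C_c^\infty(\beta,L)$ be real, with $|\tau|\le1$ and $\tau=0$ on $(\beta,\beta+6\ell]$. There are arbitrarily large $k$ and real functions $\tau_k\in C_c^\infty(\beta+2\ell,\beta+4\ell)$ such that
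\begin{equation}\label{size}
\|\tau_k\|_\infty+k^{-1}\|\tau_k'\|_\infty\le C\Big(\frac{\omega(1/k)}{k\ell}\Big)^{1/p},
\end{equation}
with $C$ absolute, and such that the beam with $\sigma=\tau+\tau_k$ satisfies $R(k^2)>k^{-1/2}\e^{\omega(1/k)}$.
\end{lem}

\begin{proof}
In this proof $x$ is measured from $\beta$. Let $k^4$ be a large eigenvalue of \eqref{eig} for $\sigma=\tau$, and let $u_0$ be a real eigenfunction. On $[0,6\ell]$ we have $\rho=q=1$, so
\[
u_0=a_0\sin\big(k(x-x_0)\big)+a_1\e^{-kx}+a_2\e^{k(x-6\ell)},\qquad x_0\in[3\ell,3\ell+2\pi/k].
\]
The condition $u_0(0)=0$ gives $|a_1|\le|a_0|+\e^{-6k\ell}|a_2|$. We also have $|a_2|\le|a_0|+\e^{-6k\ell}|a_1|$. Otherwise $u_0$, $u_0'$, $qu_0''$, $(qu_0'')'$ would be nonzero and of the same sign at $6\ell$. By the proof of Lemma \ref{pos}, $u_0$ could then not vanish at the right end. Thus $|a_1|,|a_2|\le2|a_0|$ for large $k$. In particular $a_0\ne0$, and we normalize $a_0=1$.

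Write $\omega_k=\omega(1/k)$ and $n=\lfloor k\ell/(8\pi)\rfloor$. Since $\omega_k/n\to0$, for large $k$ there is $\eps\le\eps_0$ with
\begin{equation}\label{tune}
\omega_k\le c_0n\eps^p\le(C_0/c_0+2\pi)\,\omega_k,\qquad n\theta_\eps\in2\pi\mathbb Z .
\end{equation}
For $p=1$ the second condition is automatic. For $p=2$, let $\eps$ run through the interval defined by the first condition. Then $n\theta_\eps$ passes continuously from a value at most $(C_0/c_0)\omega_k$ to a value at least $(C_0/c_0+2\pi)\omega_k$, so it meets $2\pi\mathbb Z$.

With $T=2\pi-\theta_\eps$, define the even function
\[
\Sigma(s)=\sum_{j=0}^{n-1}\sigma^\eps\big(|s|-2\pi n-jT\big).
\]
Its terms have disjoint supports, contained in $2\pi n<|s|<4\pi n$. Let $\Gamma$ be the solution of $(q\Gamma'')''=\rho\Gamma$, with $q=\e^\Sigma$, that equals $A_\eps^{-n}\sin s$ for $|s|\le2\pi n$. It is odd. For $s>0$ each cell multiplies its amplitude by $A_\eps$ and adds $\theta_\eps$ to its phase. By \eqref{tune}, $\Gamma(s)=\sin s$ for $|s|\ge4\pi n$.

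Put $\tau_k(x)=\Sigma(k(x-x_0))$. This function is supported in $|x-x_0|\le\ell/2$, and \eqref{size} follows from \eqref{tune}. From now on $\rho,q$ correspond to $\sigma=\tau+\tau_k$. For large $k$ we have $|\sigma|\le1$, so the constant in Lemma \ref{test} does not depend on $k$.

Fix a smooth $\zeta$ equal to $0$ on $[2\ell,4\ell]$ and to $1$ outside $(\ell,5\ell)$. Define
\[
u_1=\Gamma\big(k(x-x_0)\big)+\zeta(x)\big(a_1\e^{-kx}+a_2\e^{k(x-6\ell)}\big)\quad\text{on }[0,6\ell],
\]
and $u_1=u_0$ for $x\ge6\ell$. Then $u_1$ is smooth and coincides with $u_0$ outside $(\ell,5\ell)$. Only the derivatives of $\zeta$ produce an error in \eqref{eig}, so
\[
|(qu_1'')''-k^4\rho u_1|\le C_\ell k^3\e^{-k\ell},
\]
where $C_\ell$ may depend on $\ell$. Integration over $|x-x_0|\le2\pi n/k$ gives
\[
\int\rho u_1^2\ud x\ge c\ell A_\eps^{-2n}\ge c\ell\e^{2\omega_k}.
\]
After normalization, $u_1$ satisfies the hypotheses of Lemma \ref{test} with $B_1\le C_\ell\e^{-\omega_k}$ and $B_2\le C_\ell k\e^{-k\ell}$. If $R(k^2)\le k^{-1/2}\e^{\omega_k}$, then \eqref{testineq} gives
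\[
1\le C_\ell\big(\e^{-\omega_k/2}+k^{1/2}\e^{\omega_k-k\ell}\big).
\]
This is false for large $k$, because $\omega_k\to\infty$ and $\omega_k=o(k)$.
\end{proof}

To finish the proof, let $\ell_j=3^{1-j}(L-\beta)/7$. We construct $k_j\ge1$ and $\sigma_j=\tau_{k_j}$ successively, applying Lemma \ref{step} with $\ell=\ell_j$ and $\tau=\sigma_1+\dots+\sigma_{j-1}$. This is possible because $6\ell_{j+1}=2\ell_j$. Write $h_j=1/k_j$ and $\omega^{(j)}=\omega(h_j)$. By Proposition \ref{wp}, there is $\delta_j>0$ such that the lower bound for $R(k_j^2)$ persists when $\sigma_1+\dots+\sigma_j$ is changed by at most $\delta_j$ in $L^\infty$. At each step we take $k_j$ so large that
\[
\|\sigma_j\|_\infty\le2^{-j}\min(1,\delta_1,\dots,\delta_{j-1}),\qquad\omega^{(j)}\ge1/\ell_j,
\]
and, for $j\ge2$,
\begin{equation}\label{lac}
\omega^{(j)}\ge2\omega^{(j-1)},\qquad h_j\omega^{(j)}\le\tfrac12h_{j-1}\omega^{(j-1)}.
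\end{equation}
Then $\sigma=\sum_j\sigma_j$ is continuous, $|\sigma|\le1$, and the second inequality in \eqref{both} holds with $\lambda_j=k_j^2$.

By \eqref{size}, $\|\sigma_j\|_{L^p}+h_j\|\sigma_j'\|_{L^p}\le C(h_j\omega^{(j)})^{1/p}$. For $0<t\le1$ we use $t/h_j\le(t/h_j)^{1/p}$ when $h_j>t$, and obtain
\[
\|\sigma(\cdot+t)-\sigma\|_{L^p(\R)}\le C\sum_{h_j\le t}\big(h_j\omega^{(j)}\big)^{1/p}+C\sum_{h_j>t}\big(t\omega^{(j)}\big)^{1/p}\le C\big(t\omega(t)\big)^{1/p}.
\]
The last step holds because, by \eqref{lac}, each sum is at most a constant times its largest term, and that term is bounded by the monotonicity of $h\omega(h)$ or of $\omega$. In each of the three classes, the integral in \eqref{Omega} is at most $C\|\sigma(\cdot+t)-\sigma\|_{L^p}^p$. This proves the first inequality in \eqref{both}.

Finally, by \eqref{size} and $\omega^{(j)}\ge1/\ell_j$, the $C^{0,\nu}$ seminorm of $\sigma_j$ is at most $Ch_j^{1/p-\nu}(\omega^{(j)})^{2/p}$. By \eqref{lac}, $h_j\le h_{j-1}/4$. These bounds are therefore summable if $\nu<1/p$ and $\omega(h)=O(h^{-a})$ for all $a>0$.
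\end{proof}

Since $\omega$ may grow arbitrarily slowly, Theorem \ref{sharp} shows that the boundedness of $\Omega$ in Theorem \ref{main}(a) cannot be relaxed to slow growth. For exponential stability we obtain the following thresholds.

\begin{cor}
Fix $\alpha,\beta,L$ and $b$.
\begin{enumerate}
\item[(i)] Each of the classes {\rm(I)--(III)} contains a beam with $\Omega(h)=O(\log(1/h))$ that is not exponentially stable.
\item[(ii)] Let $\nu_1,\nu_2\in(0,1]$, and consider the beams with positive coefficients such that $\rho/q\in C^{0,\nu_1}([0,L])$ and $\rho q\in C^{0,\nu_2}([0,L])$. They are all exponentially stable if and only if $\nu_1=1$ and $\nu_2\ge1/2$. In every other case, one of them is not even polynomially stable.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), take $\omega(h)=\log(\e/h)$ in Theorem \ref{sharp}. Then $R(\lambda_j)\ge\lambda_j^{1/4}$.

In (ii), sufficiency follows from Remark \ref{ex} and Theorem \ref{main}. For necessity take $\omega(h)=\log^2(\e^2/h)$, in class (I) if $\nu_1<1$, and otherwise, when $\nu_2<1/2$, in class (III). The resulting coefficients have the required regularity. By \eqref{both}, $R(\lambda_j)$ grows faster than every power of $\lambda_j$, which excludes polynomial stability by \cite{BT}.
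\end{proof}

\end{document}
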